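\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rix}{R_{\mathrm{ix}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\kout}{k_{\mathrm{out}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vD}{\bm{D}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\ve}{\bm{e}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Achievability Proof for Concatenated Codes\\
in DNA Storage under Substitution Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
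In this paper, we give a short proof of the achievability theorem of Lenz,
Welter, and Puchinger for concatenated codes in DNA storage. The channel
samples binary strands uniformly with replacement and flips each bit
independently with probability $p<1/2$. Each inner block spans a fixed number
of strands, and the error probability is averaged over the data. We keep the
original encoder and decoder, but analyze only one inner block with a fixed
number of reads. Dominated convergence then extends the analysis to the whole
archive, so that neither a universal inner code nor concentration of the
histogram of draws is needed. The argument also weakens the hypothesis. For
strand density $\beta$, inner rate $\Rin$, and index rate $\Rix$, it suffices
that $\beta<\Rin(1-\beta/\Rix)$ and $\beta<1-h(2p(1-p))$, where $h$ is the
binary entropy function.
\end{abstract}

\section{Introduction}

An archive stored in DNA is a pool of short strands without any order.
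Sequencing returns noisy copies of randomly chosen strands, so some strands
are read several times and others are never seen. A natural way to protect the
data is code concatenation \cite{forney}. An index records the position of
each strand, an inner code corrects substitutions, and an outer code restores
what has been lost. The analysis differs from the classical one in two
respects. First, the channel seen by an inner block depends on how often its
strands are drawn. Second, the decoder has to find out which reads belong
together, and its mistakes can spread from one block to another.

The capacity of such channels has been studied without noise in \cite{heckel}
and with noise in \cite{upper,achieving,drawing,wm,goyal}; see \cite{survey}
for a survey. Error probabilities of concatenated schemes that decode each read
separately are analyzed in \cite{weinberger,ling}, and a low-complexity scheme
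that codes across strands is proposed in \cite{weaving}. Our starting point is
the work of Lenz, Welter, and Puchinger \cite{lwp}, who let an inner block span
$K$ strands and cluster the reads before decoding. Their main theorem gives
achievable rates for every fixed $K$, under an upper bound on the strand
density.

The only proof of that theorem known to us is the original one, which has
three parts. It constructs an inner code that is reliable on a whole truncated
family of channels \cite[Lemma~3]{lwp}. It shows that the histogram of the
draw vectors of all blocks concentrates in $\ell_1$ norm, using a mean
estimate, a variance estimate, and a tailored tolerance for every entry
\cite[Lemma~4]{lwp}. Conditioned on this histogram, it then derives three tail
bounds for clustering, index, and inner decoding errors \cite[Lemma~5]{lwp}.

In this work, we replace these steps by a local argument. We fix one block
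together with its numbers of draws and show that, for random codebooks, its
reads are processed correctly with probability tending to one. No speed of
convergence and no uniformity in the numbers of draws is required. A block for
which something goes wrong can damage only itself and one further block per
read, so the average damage vanishes by dominated convergence. The multinomial
formula that justifies this limit also yields the fraction of decodable
blocks. The proof is self-contained up to textbook facts. It gives the rates
of \cite{lwp} for the same scheme under the conditions \eqref{eq:hyp}, which
are weaker than the original one on the range $p<1/4$ treated there.

\section{Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$, and let $|\vd|=d_1+\dots+d_k$ for $\vd\in\NN_0^k$.
Logarithms have base two, $h$ is the binary entropy function, and $\dH$ is the
Hamming distance. We use the standard fact that, for $\rho\le1/2$, at most
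$2^{Lh(\rho)}$ words in $\ZZ_2^L$ have weight at most $\rho L$. The channel,
the encoder, and the decoder below are those of \cite{lwp}.

\subsection{Channel Model}\label{ssec:model}

The stored strands are $\vx_1,\dots,\vx_M\in\ZZ_2^L$. The decoder observes the
\emph{reads}
\[
 \vy_j=\vx_{I_j}+\ve_j,\qquad j\in[N],
\]
where the origins $I_j$ are uniform on $[M]$ and the entries of the $\ve_j$
are Bernoulli with parameter $p$. These variables are independent of each
other and of the strands. We write $\bm I=(I_1,\dots,I_N)$, call
$\cS_i=\{j:I_j=i\}$ the \emph{true cluster} of strand $i$, and set
$D_i=|\cS_i|$.

We fix $0\le p<1/2$, $c>0$, and $0<\beta<1$, and let $M=2^{\beta L}$ and
$N=\lfloor cM\rfloor$ tend to infinity. The block size $K$ is fixed and
divides $M$. As in \cite{lwp}, other rounding is suppressed. It changes rates
by $o(1)$, which the strict inequalities in our hypotheses absorb. A scheme
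\emph{achieves} its rate if its error probability for uniformly distributed
data tends to zero.

\subsection{Multi-Draw Capacity and Related Quantities}

The $d$-multi-draw channel sends one bit through $d$ independent binary
symmetric channels with crossover probability $p$ \cite{mitzenmacher}. By
symmetry, its capacity $C_d$ is its mutual information under a uniform input.
In particular, $C_0=0$. For $\vd\in\NN_0^K$, define
\[
 C_{\vd}(\Rix)=\frac1K\sum_{i\in[K]:\,C_{d_i}>\Rix}C_{d_i}.
\]
For $\vd\in\NN_0^k$ of any length $k$, let
$p_c(\vd)=\prod_{i=1}^k e^{-c}c^{d_i}/d_i!$ be the joint law of $k$
independent Poisson variables of mean $c$.

\subsection{Concatenated Coding Scheme}\label{ssec:scheme}

Put $\ell=L(1-\beta/\Rix)$ and $q=2^{\Rin\ell}$. The outer code is a linear
maximum distance separable (MDS) code over $\mathbb F_q$ of length $M$ and
dimension $\kout=\Rout M$. It maps the data to a word $(u_1,\dots,u_M)$, which
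is cut into $B=M/K$ blocks of $K$ consecutive symbols.

A single inner code, shared by all blocks, maps each element of
$\mathbb F_q^K$ to a binary $K\times\ell$ matrix. The rows of this matrix are
the \emph{payloads} of the $K$ strands of the block. The index code maps each
$i\in[M]$ to a word of length $L-\ell=\beta L/\Rix$, which is appended to the
$i$-th payload to form $\vx_i$. The overall rate is
\begin{equation}\label{eq:rate}
 R=\Rin\Rout(1-\beta/\Rix).
\end{equation}
The draw vector of block $b\in[B]$ is
$\vD^{(b)}=(D_{(b-1)K+1},\dots,D_{bK})$.

\subsection{Decoding Procedure}\label{ssec:decoding}

The decoder depends on a clustering diameter $\rho$.
\begin{enumerate}
\item \emph{Clustering.} Open a cluster with any unassigned read. As long as
some unassigned read is within distance $\rho L$ of all members, add such a
read. Repeat until every read is assigned.
\item \emph{Index decoding.} Drop every cluster whose size $d$ satisfies
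$C_d\le\Rix$. Decode the index of each remaining cluster and send the cluster
to that position. Drop all clusters that share their position with another.
Let $\widehat D_i$ be the size of the cluster left at position $i$, or $0$ if
there is none.
\item \emph{Inner decoding.} If the average of $C_{\widehat D_i}$ over the
positions of a block exceeds $\Rin$, decode the block from the clusters at
these positions. Otherwise, erase its $K$ symbols.
\item \emph{Outer decoding.} Run an errors-and-erasures decoder for the MDS
code. With $s$ erased and $t$ wrong symbols, it succeeds whenever
$s+2t\le M-\kout$.
\end{enumerate}
For the index and inner codes, we use maximum likelihood (ML) decoding with
respect to the multi-draw channels given by the cluster sizes, with a fixed
rule for ties.

\section{Achievable Rates via a Single-Block Analysis}

Section~\ref{ssec:main} states the result and compares it with \cite{lwp}.
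Section~\ref{ssec:lemmas} collects the auxiliary statements, and
Section~\ref{ssec:proof} combines them.

\subsection{Main Statement and Discussion}\label{ssec:main}

\begin{theorem}\label{thm:main}
Fix $0\le p<1/2$, $c>0$, $K\in\NN$, and $\beta,\Rix,\Rin\in(0,1)$ with
\begin{equation}\label{eq:hyp}
 \beta<\Rin(1-\beta/\Rix),\qquad \beta<1-h(2p(1-p)).
\end{equation}
Let $\rho$ be any diameter with
\begin{equation}\label{eq:rho}
 2p(1-p)<\rho<1/2,\qquad \beta<1-h(\rho).
\end{equation}
For every outer rate with
\begin{equation}\label{eq:outer}
 0<\Rout<P:=\sum_{\vd\in\NN_0^K:\,C_{\vd}(\Rix)>\Rin}p_c(\vd),
\end{equation}
there are component codes for which the scheme of Sections~\ref{ssec:scheme}
and~\ref{ssec:decoding} achieves the rate \eqref{eq:rate}.
\end{theorem}

The first condition in \eqref{eq:hyp} gives $q\ge M$, so a Reed--Solomon code
can serve as the outer code. The second guarantees, by continuity, that a
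diameter satisfying \eqref{eq:rho} exists. The theorem of Lenz, Welter, and
Puchinger, with their choice of diameter, is a special case.

\begin{corollary}[{\cite[Theorem~1]{lwp}}]\label{cor:lwp}
Let $p<1/4$, and replace \eqref{eq:hyp} by
\begin{equation}\label{eq:old}
 \beta<\Rin(1-\beta/\Rix)(1-h(2p)).
\end{equation}
Then the conclusion of Theorem~\ref{thm:main} holds with $\rho=2p+\epsilon$
for every sufficiently small $\epsilon>0$.
\end{corollary}

\begin{proof}
Under \eqref{eq:old}, both $\Rin(1-\beta/\Rix)$ and $1-h(2p)$ lie in $(0,1]$,
so each exceeds $\beta$. Since $2p(1-p)\le2p<1/2$ and $h$ is continuous and
increasing on $[0,1/2]$, we obtain \eqref{eq:hyp} and \eqref{eq:rho}.
\end{proof}

\begin{remark}
The bound $p<1/4$ is implicit in \cite{lwp}, where the entropy bound for
Hamming balls is applied at relative radius $2p+\epsilon$. Larger values of
$p$ behave as follows. If $1/4\le p\le1-1/\sqrt2$, then
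$h(2p)=h(1-2p)\ge h(2p(1-p))$. Thus \eqref{eq:old} still implies
\eqref{eq:hyp}, and Theorem~\ref{thm:main} gives the same rates with a
diameter below $1/2$.

If $p>1-1/\sqrt2$, a diameter $\rho$ close to $2p$ exceeds $1-2p(1-p)$, and
with such a diameter no codes achieve a positive rate. Indeed, given the
strands and the origins, two reads differ in each position independently with
probability at most $1-2p(1-p)$. The expected number of pairs of reads at
distance more than $\rho L$ is therefore $o(M^2)$. Any two greedy clusters are
separated by such a pair. With high probability, there are thus $o(M)$
clusters, and all but $o(M)$ outer symbols are erased.
\end{remark}

\subsection{Lemmas}\label{ssec:lemmas}

The first two lemmas are classical, and we include their proofs for
completeness. We begin with Shannon's random coding bound \cite{shannon}.

\begin{lemma}\label{lem:shannon}
Let $W$ be a memoryless channel with finite alphabets and mutual information
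$I(W)$ under a uniform input, and let $r<I(W)$. Draw at most $2^{nr}$
codewords of length $n$ with independent uniform symbols. For every fixed
message, ML decoding fails with probability at most $\delta_n(W,r)$, where
$\delta_n(W,r)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $X$ be the sent codeword and $Y$ the output, with law $P_Y$. Put
$\Lambda(x)=W^n(Y|x)/P_Y(Y)$ and fix $r<r'<I(W)$. As $\log\Lambda(X)$ is a sum
of $n$ i.i.d.\ terms of mean $I(W)$, we have $\Pr(\Lambda(X)\le2^{nr'})\to0$.
Every other codeword $X'$ is independent of $Y$, so $\Exp[\Lambda(X')]=1$. By
Markov's inequality and the union bound, some $X'$ has $\Lambda(X')>2^{nr'}$
with probability at most $2^{n(r-r')}$. Outside these two events, $X$ is the
unique most likely codeword.
\end{proof}

Next is the Poisson limit for finitely many cells of a random allocation,
cf.~\cite{kolchin}. Apart from symmetry, it is all that we need to know about
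the draws.

\begin{lemma}\label{lem:draws}
Fix $k\in\NN$. Let $f_M:\NN_0^k\to\mathbb R$ converge pointwise to $f$, with
$|f_M(\vd)|\le1+|\vd|$. Then
\[
 \Exp[f_M(D_1,\dots,D_k)]\to\sum_{\vd\in\NN_0^k}p_c(\vd)f(\vd).
\]
\end{lemma}

\begin{proof}
The probability that $(D_1,\dots,D_k)=\vd$ is
\[
 \frac{N(N-1)\cdots(N-|\vd|+1)}{M^{|\vd|}\,d_1!\cdots d_k!}
 \Big(1-\frac kM\Big)^{N-|\vd|}
\]
if $|\vd|\le N$, and zero otherwise. It tends to $p_c(\vd)$ and, as $N\le cM$,
is at most $e^{kc}p_c(\vd)$. Since $\sum_{\vd}(1+|\vd|)p_c(\vd)=1+kc$ is
finite, dominated convergence applies.
\end{proof}

We now turn to the scheme. Assume the hypotheses of Theorem~\ref{thm:main}, fix
the outer code, and let $M$ be so large that $\kout\ge2$. Choose all bits of
the inner codebook and of the index codebook independently and uniformly. From
here on, probabilities are taken over the codebooks, the data, the origins, and
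the noise, which are mutually independent.

Call block $b$ \emph{good} if $C_{\vD^{(b)}}(\Rix)>\Rin$. Call it \emph{clean}
if the following three conditions hold.
\begin{itemize}
\item[(a)] Each read originating from the block is within distance $\rho L$ of
all reads of the same strand, and of no other read.
\item[(b)] For each strand $i$ of the block with $C_{D_i}>\Rix$, the index
decoder applied to $\cS_i$ returns $i$.
\item[(c)] If the block is good, the inner decoder applied to the true clusters
in (b) returns the correct $K$ symbols.
\end{itemize}
Conditions (b) and (c) concern the true clusters, whether or not the decoder
finds them. Their analysis therefore involves no conditioning on earlier
decoding stages.

\begin{lemma}\label{lem:block}
There are $\epsilon_M(\vd)\in[0,1]$, with $\epsilon_M(\vd)\to0$ for each fixed
$\vd\in\NN_0^K$, such that every block $b$ satisfies
\[
 \Pr(b\text{ is not clean}\mid\bm I)\le\epsilon_M(\vD^{(b)}).
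\]
\end{lemma}

\begin{proof}
Condition on a value of $\bm I$ with $\vD^{(b)}=\vd$.

We start with (a). Two reads of the same strand differ in each position
independently with probability $2p(1-p)<\rho$. By the law of large numbers,
their distance exceeds $\rho L$ with a probability $\eta_L\to0$.

Now consider reads $\vy_j,\vy_{j'}$ of strands $i\ne i'$. By the MDS property,
$u_i$ and $u_{i'}$ are independent and uniform, so $\Pr(u_i=u_{i'})=1/q$. Fix
any data with $u_i\ne u_{i'}$. The two payloads then cannot be the same row of
the same entry of the inner codebook, and the two indices differ as well. Hence
$\vx_i$ and $\vx_{i'}$ consist of disjoint sets of codebook bits, which makes
$\vy_j+\vy_{j'}$ uniform on $\ZZ_2^L$. Averaging over the data gives
\[
 \Pr(\dH(\vy_j,\vy_{j'})\le\rho L\mid\bm I)\le q^{-1}+2^{-L(1-h(\rho))}.
\]
By the union bound, (a) fails with probability at most
\[
 |\vd|^2\eta_L+|\vd|\,c\,2^{\beta L}
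 \big(2^{-L\Rin(1-\beta/\Rix)}+2^{-L(1-h(\rho))}\big),
\]
which tends to zero by \eqref{eq:hyp} and \eqref{eq:rho}.

For (b) and (c), condition also on the data. In (b), each of at most $K$
decoders sees a random code of rate $\Rix$ over a multi-draw channel of
capacity greater than $\Rix$. In (c), regard the columns of the inner codewords
as channel inputs. The decoder of a good block then sees a random code with
$2^{\ell K\Rin}$ codewords of length $\ell$ over parallel multi-draw channels
of total mutual information $KC_{\vd}(\Rix)>K\Rin$. All these channels are
determined by $\vd$. Lemma~\ref{lem:shannon} thus bounds each failure
probability by a quantity that depends only on $\vd$ and $M$ and tends to zero.

Let $\epsilon_M(\vd)$ be the sum of these bounds, capped at $1$.
\end{proof}

\begin{remark}
Clustering by means of random-looking strands is a known idea, see
\cite{achieving} and \cite[Sec.~6.2]{survey}. The uniformity of MDS symbols is
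used in \cite[Lemma~5]{lwp}, where the distance estimate is carried out on the
$\Rin\ell$ information bits of a strand. Here the MDS property serves only to
select different codebook entries, after which all $L$ positions are random.
This is why the product in \eqref{eq:old} splits into two conditions.
\end{remark}

\subsection{Proof of Main Statement}\label{ssec:proof}

As in \cite{lwp}, we compare the decoder with an ideal one that knows the true
clusters, and we use that a stray cluster is sent to at most one block.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be the number of good blocks, and let
\[
 Z=\sum_{b\text{ not clean}}\big(1+|\vD^{(b)}|\big).
\]
We first show that decoding succeeds whenever
\begin{equation}\label{eq:success}
 (G-2Z)/B\ge\Rout.
\end{equation}
Let $\cS_i$ be a nonempty true cluster of a clean block. By (a), the first
greedy cluster that meets $\cS_i$ contains no read outside $\cS_i$, and it is
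not closed before it contains all of $\cS_i$. It therefore equals $\cS_i$. By
(b), it is sent to position $i$ if $C_{D_i}>\Rix$, and it is dropped otherwise.

Call all other greedy clusters \emph{stray}. They consist of reads from blocks
that are not clean, so their number is at most the number of such reads.
Consequently, all but at most $Z$ blocks are clean and receive no stray
cluster. Such a block holds exactly the true clusters listed in (b). It is
decoded correctly if it is good, by (c), and erased otherwise. Each of the
remaining blocks contributes at most $2K$ to $s+2t$. Hence
\[
 s+2t\le K(B-G)+2KZ=M-K(G-2Z),
\]
which is at most $M-\kout$ under \eqref{eq:success}.

It remains to find the limit of the left-hand side of \eqref{eq:success}. The
draw vectors of the blocks are exchangeable. Lemma~\ref{lem:block}, followed by
Lemma~\ref{lem:draws} with $k=K$ and $f=0$, gives
\[
 \Exp[Z/B]\le\Exp\big[(1+|\vD^{(1)}|)\,\epsilon_M(\vD^{(1)})\big]\to0.
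\]
Applying Lemma~\ref{lem:draws} to indicator functions, with $k=K$ and $k=2K$,
we also get
\begin{align*}
 \Exp[G/B]&=\Pr(\text{block $1$ is good})\to P,\\
 \Exp[(G/B)^2]&\le\tfrac1B+\Pr(\text{blocks $1,2$ are good})\to P^2.
\end{align*}
Thus $\Exp[(G/B-P)^2]\to0$, and $(G-2Z)/B\to P$ in probability. Since
$P>\Rout$, the event \eqref{eq:success} has probability tending to one. The
error probability averaged over the codebooks therefore vanishes, and for each
$M$ some fixed pair of codebooks is at least as good as the average.
\end{proof}

\begin{remark}
In \cite{lwp}, the component codes are also reliable on their own over each
fixed (parallel) multi-draw channel whose capacity exceeds their rate. The
proof above does not need this property, but it can be imposed in the last
step. Add to the overall error probability the average error probabilities of
the index and inner codes on all such channels, weighted by the Poisson
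probabilities of the respective draws. The mean of this sum vanishes by
Lemma~\ref{lem:shannon} and dominated convergence. All weights are positive, so
for codebooks that do at least as well as the mean, each of these error
probabilities vanishes.
\end{remark}

\section{Numerical Results}

The bound \eqref{eq:outer} is that of \cite{lwp}, where it is evaluated for
many values of $K$ and $c$. We therefore only illustrate the larger range of
parameters. For the values $p=0.1$, $\beta=1/20$, and $\Rix=0.5304$ used there,
condition \eqref{eq:old} requires $\Rin$ to exceed about $0.199$, whereas
\eqref{eq:hyp} lowers this threshold to about $0.055$.

For $p<1/4$, the supremum of the admissible densities $\beta$ over all
$\Rin,\Rix\in(0,1)$ is $(1-h(2p))/(2-h(2p))$ under \eqref{eq:old} and
$\min\{1/2,\,1-h(2p(1-p))\}$ under \eqref{eq:hyp}. It grows from about $0.218$
to $0.320$ for $p=0.1$, and from about $0.028$ to $0.096$ for $p=0.2$.

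\end{document}
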